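# Certifying Quadratically Many Scattered Edits for Sequence Classifiers under Randomized Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized deletion (RS-Del) protects a sequence classifier by keeping each input element with probability $q$ and taking a vote. Its certificate charges about $q$ for every edit, so it covers at most $(\ln 2)/q$ edits however confident the vote is. We prove a stronger certificate for the same classifier, using the same confidence score $\mu$. If an edited symbol recurs every $\kappa$ positions nearby, and $d$ edits lie within distance about $1/q$, the edit is charged only $q\ln(1+\kappa qd)$. The budget grows in proportion to $\ln\frac1{1-\mu}$, until this quantity reaches $(\kappa q)^{-1/2}$. In particular, order $1/(\kappa q^2)$ scattered edits are certified, and on inputs where every symbol recurs, the Levenshtein radius itself grows with the budget. Matching attacks show that these bounds are optimal up to absolute constants. The proof moves each surviving edit to a nearby copy of its symbol, which leaves the smoothed output unchanged.

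## 1 Introduction

Randomized smoothing turns an arbitrary base classifier into one with provable robustness [6, 7]. For sequences, the natural adversary inserts, deletes and substitutes elements. Huang et al. [1] showed that random deletion protects against all three operations. Their main result [1, Theorem 7] states that, if the deletion probability is $p$ and class $y$ has confidence $\mu_y$ at $x$, then its confidence at any $\bar x$ within Levenshtein distance $r$ satisfies

$$p_y(\bar x)\ge \mu_y-1+p^r. \tag{1}$$

We call (1) the *LCS bound*, since it is proved using a longest common subsequence.

Later work has added a runner-up score [2] and length-dependent deletion rates [3], and has applied the bound in new settings [4, 5]. These analyses compare two inputs through their lengths and the length of a common subsequence. They concede a sample to the adversary whenever an edited element survives. At a fixed retention probability $q=1-p$, this limits the majority vote to $(\ln2)/q$ certified edits.

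In this paper we show that a surviving edit is usually invisible if its symbol is common. The base classifier sees the order of the surviving symbols but not their positions, so it cannot tell an inserted symbol from a nearby original. Our certificate (Theorem 6) quantifies this for arbitrary mixtures of operations and symbols, and contains (1) as a special case. Table 1 lists its consequences, and Theorem 8 gives matching attacks. No retraining or additional queries are needed.

| Attack | LCS bound, at best | This paper, up to an absolute constant |
|---|---|---|
| $r$ operations anywhere | $r\le(\ln2)/q$ | $r\le\min\{n,\ L/(q\ln\kappa)\}$ |
| $r_j$ operations in the $j$th stretch of length $\lceil1/q\rceil$ | $\sum_j r_j\le(\ln2)/q$ | $(\sum_j r_j^2)^{1/2}\le\sqrt{L/\kappa}\,/q$ |
| $r$ evenly spread operations | $r\le(\ln2)/q$ | $r\le\min\{L/(\kappa q^2),\ \sqrt{nL/(\kappa q)}\}$ |

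**Table 1:** Certified attacks on an input of length $n$ in which every symbol occurs in every $\kappa$ consecutive positions. Here $\mu_y\ge0.9$ and $L=\min\{\ln\frac1{1-\mu_y},(\kappa q)^{-1/2}\}$.

## 2 Preliminaries

**Sequence classification.** Inputs are finite sequences over a finite alphabet $\Omega$. We write $\operatorname{dist}$ for Levenshtein distance. The base classifier $f_{\mathrm b}$ is an arbitrary map from sequences to classes.

**Smoothing.** The mechanism $\phi$ keeps each element independently with probability $q=1-p$. We also allow it to replace each survivor, independently with probability $\xi\in[0,1)$, by a uniformly random symbol. RS-Del is the case $\xi=0$, which is our main interest. Let $\pi_i(a)$ be the probability that position $i$ of $x$ emits symbol $a$, given that it survives.

**Robustness certification.** The confidence of class $y$ is $p_y(x)=\Pr[f_{\mathrm b}(\phi(x))=y]$, and the smoothed classifier returns the most confident class. Given $x$ and $\mu_y=p_y(x)$, we seek lower bounds on $p_y(\bar x)$ that hold for every base classifier. An input $\bar x$ is certified when the bound exceeds $1/2$. Bound (1) holds for every $\xi$, because the laws of $\phi(x)$ and $\phi(\bar x)$ both dominate $p^r$ times the law of $\phi(z)$ for a common subsequence $z$.

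**Threat model.** Let $n=|x|$. *Site* $i\in\{0,\dots,n\}$ is the boundary just after position $i$. A *script* removes some elements of $x$ and adds new elements at some sites, in a specified order. Each removed or added element is an *edit*. The removal of $x_i$ has site $i$, and a substitution consists of two edits at one site.

**Standing assumptions.** Throughout, $w=\lceil1/q\rceil$, $n\ge2w$, and $\kappa\ge2$ is an integer with $\kappa q\le1/4$. Hence $q\le1/8$ and $1\le qw\le9/8$.

## 3 Pricing edits

### 3.1 Common symbols

A symbol $a$ is *present* in a set of positions $I$ if $\sum_{i\in I}\pi_i(a)\ge1$. For RS-Del, this just means that $a$ occurs in $I$.

An edit at site $i$ is *common* if every symbol it can emit is present in every $\kappa$ consecutive positions of $x$ that lie in $(i-w,i+w]$. The input is *$\kappa$-mixed* if every symbol is present in every $\kappa$ consecutive positions. All edits to such an input are common.

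**Remark 1.** Some condition of this kind is necessary. Take $\xi=0$, $x=0^n$ and a base classifier that changes its answer on seeing a 1. Then (1) is an equality for any $r$ substitutions of 1 for 0, wherever they are placed.

**Remark 2.** An i.i.d. input whose symbols all have probability at least $\gamma$ is $\kappa$-mixed except with probability $n|\Omega|e^{-\gamma\kappa}$. When $\xi>0$, *every* input is $\kappa$-mixed for $\kappa\ge|\Omega|/\xi$.

### 3.2 The cost of a script

An edit is *peripheral* if its site is smaller than $w$ or larger than $n-w$. Let $d_e$ be the number of edits whose sites are within distance $w$ of the site of $e$, counting $e$ itself, plus $w$ if $e$ is peripheral. Define

$$\operatorname{price}(e)=\begin{cases}q\ln(1+\kappa qd_e),&e\text{ common},\\ \infty,&\text{otherwise},\end{cases}\qquad \mathcal C=\sum_e\operatorname{price}(e). \tag{2}$$

We call $\mathcal C$ the *cost* of the script. The *trimmed cost* $\mathcal C_b$ omits the $b$ largest prices. An isolated common edit away from the ends has price at most $\kappa q^2$. Edits with high or infinite prices can be paid for using (1) instead.

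### 3.3 Practical considerations

Costs depend on $x$ and the script, but not on the base classifier. The smallest $\kappa$ for which an input is mixed under RS-Del can be found in one pass. The bound in Theorem 6 is nondecreasing in $\mu_y$. Substituting the Monte Carlo lower confidence bound of [1] therefore gives a certificate at the same significance level.

## 4 Edit robustness certificate

Section 4.1 reduces certification to a divergence bound, Section 4.2 treats a short window of the input, and Section 4.3 combines the windows. Section 4.4 shows that the result is optimal. Proofs are collected in Appendix A.

### 4.1 Derivation outline

For $0<s\le1/2$ and distributions $P,Q$ on sequences, let

$$H_s(P,Q)=1-\sum_uP(u)^sQ(u)^{1-s},\qquad h_s(\mu,t)=1-\mu^st^{1-s}-(1-\mu)^s(1-t)^{1-s}.$$

The quantity $H_s\in[0,1]$ is an $f$-divergence, so post-processing cannot increase it. As in other divergence-based certificates [8, 9], this gives

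$$h_s(\mu_y,p_y(\bar x))\le H_s(\phi(x),\phi(\bar x)). \tag{3}$$

Since $1-H_s$ is multiplicative on product distributions, $H_s$ is subadditive on them.

We split the difference between two distributions into a part $\alpha$ that is hidden within $P$ and a small remainder $\beta$. For a nonnegative measure $\alpha$ supported on the support of $P$, put

$$G(\alpha)=\sum_{u:P(u)>0}\alpha(u)\ln\Big(1+\frac{\alpha(u)}{P(u)}\Big).$$

The functional $G$ is convex, and $G(0)=0$.

**Lemma 3.** *If $|Q-P|\le\alpha+\beta$ pointwise, with $\alpha$ as above and $\beta\ge0$, then*

$$H_s(P,Q)\le\tfrac32\,s\,G(\alpha)+\sum_u\beta(u).$$

### 4.2 Relocating edits within a window

Choose a residue modulo $w$ uniformly at random. Cut $x$ at every site in $\{1,\dots,n-1\}$ with that residue. The pieces, called *windows*, have length at most $w$. An edit at site $i\ge1$ belongs to the window containing position $i$, and an edit at site 0 belongs to the first window.

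Fix the cuts and a window with $k$ removed and $\bar k$ added elements. Let $P$ and $Q$ be the output laws of $\phi$ on the window before and after the edits. Let $P_0$ be the output law when only the removals are made.

Let $\mathcal A$ consist of the following sets of edits:

- every nonempty set $A$ of added elements, with $m_A=q^{|A|}p^{\bar k-|A|}$ and $D_A$ the set of all $k$ removed positions;
- every singleton $A$ containing a removed element, with $m_A=q$ and $D_A$ containing only its position.

Define $R_A$ as the output law when we smooth the original window, discard any survivors in $D_A$, and make the elements of $A$ emit at their sites. Conditioning on the surviving added elements, and taking a union bound over the removed ones, gives

$$Q=p^{\bar k}P_0+\sum_{A\text{ added}}m_AR_A,\qquad 0\le P-p^kP_0\le\sum_{A\text{ removed}}m_AR_A. \tag{4}$$

Given a set of surviving positions, the *gap* of a site is the run of positions between the nearest survivors on either side, stopping at the ends of the window. Let $\Gamma_e$ be the length of the gap at the site of $e$ when the original window is smoothed, and put

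$$X_e=\frac1{q(\Gamma_e+1)}.$$

**Lemma 4 (Relocation).** *Let $A\in\mathcal A$ consist of $J$ common edits. Then $R_A=R_A'+R_A''$ for nonnegative measures such that $R_A'$ is supported on the support of $P$, the mass of $R_A''$ is at most $\sum_{e\in A}\Pr[\Gamma_e<\kappa J]$, and for every $t>0$,*

$$G(tR_A')\le t\,\mathbb E\ln\Big(1+t\,p^{-|D_A|}\prod_{e\in A}2\kappa J(J+1)X_e\Big).$$

### 4.3 Averaging over windows

Lemma 4 is useful when gaps are long. Away from the ends of $x$, a short gap requires an obstacle on both sides, which is unlikely.

**Lemma 5.** *Take probabilities over both the cuts and the survivors, and let $t\ge1$ be an integer. Every edit satisfies $\Pr[\Gamma_e<t]\le2qt$ and $\mathbb E\sqrt{X_e}\le2\sqrt2$. Every non-peripheral edit also satisfies $\Pr[\Gamma_e<t]\le3(qt)^2$ and $\mathbb EX_e\le2\sqrt3$.*

Combining the three lemmas gives our main result. Write

$$\rho_s(\mu,\Delta)=\min\{t\in[0,1]:h_s(\mu,t)\le\Delta\}.$$

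**Theorem 6 (Edit certificate).** *Suppose a script of cost $\mathcal C$ turns $x$ into $\tilde x$, and let $\sqrt{\kappa q}\le s\le1/2$. Then*

$$H_s(\phi(x),\phi(\tilde x))\le64\,s\,\mathcal C. \tag{5}$$

*Consequently, for every base classifier and every $\bar x$ with $\operatorname{dist}(\tilde x,\bar x)\le b$,*

$$p_y(\bar x)\ge\rho_s(\mu_y,64s\mathcal C)-1+p^b. \tag{6}$$

Since $\rho_s(\mu_y,0)=\mu_y$, the empty script recovers (1). Choosing $s$ according to the confidence yields closed forms.

**Corollary 7.** *Let $\mu_y\ge0.9$ and $L=\min\{\ln\frac1{1-\mu_y},(\kappa q)^{-1/2}\}$. There is an absolute constant $c>0$ such that $\bar x$ is certified in each of the following cases.*

*(a) It is produced by a script with $\mathcal C_b\le L/6400$, where $b=\lfloor1/(20q)\rfloor$.*

*(b) It is produced by insertions, deletions and substitutions whose edits are all common, with $r_j$ operations at sites in $[jw,(j+1)w)$, and $\sum_jr_j^2\le cL/(\kappa q^2)$.*

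*(c) The input $x$ is $\kappa$-mixed and $\operatorname{dist}(x,\bar x)\le\min\{n,\,cL/(q\ln\kappa)\}$.*

For $r$ evenly spread operations, $\sum_jr_j^2=O(r+r^2/(qn))$. This gives the last row of Table 1.

The follow-up papers [2, 3] also measure a certificate by the logarithm of the number of inputs it covers. Fix $\kappa$ and an alphabet with at least two symbols, and consider mixed inputs of length about $q^{-3}$. This logarithm is $O(q^{-1}\log(1/q))$ for the LCS bound. It is $\Omega(q^{-2})$ for ours, since we may substitute at any subset of $\Omega(q^{-2})$ evenly spaced positions.

### 4.4 Optimality

The price in (2) has the right order for every list of cluster sizes.

**Theorem 8 (Matching attacks).** *Let $\xi=0$ and $0<\varepsilon\le0.1$. Say that $\bar x$ defeats $x$ if some binary base classifier has $p_y(x)\ge1-\varepsilon$ and $p_y(\bar x)<1/2$.*

*(a) For any positive integers $r_1,\dots,r_M$, there are an input $x$ over $M+1$ symbols and a script of common insertions in $M$ clusters with the following properties. Cluster $j$ has $r_j$ edits, each with $d_e=r_j$. If $\mathcal C_b\ge100\ln(1/\varepsilon)$ for $b=\lceil64/q\rceil$, then the output of the script defeats $x$. When the $r_j$ are equal, $x$ can be taken binary and $\kappa$-mixed.*

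*(b) For every $M$, the $\kappa$-mixed binary input $(0^{\kappa-1}1)^M$ is defeated by $\lceil4\ell/q\rceil$ insertions, where $\ell=\lceil\ln(1/\varepsilon)/\ln\kappa\rceil$.*

Suppose $\ln(1/\varepsilon)\le(\kappa q)^{-1/2}$. Then part (a) matches Corollary 7(a) up to absolute constants. With equal clusters of size at most $1/(\kappa q)$, it also matches Corollary 7(b). On long inputs, part (b) matches the larger of the radii given by (1) and Corollary 7(c). In particular, the quadratic gain cannot extend to a whole Levenshtein ball.

## 5 Case study: isolated insertions and deletions

The constant in Theorem 6 must cover interacting edits. For isolated edits, a direct calculation does better.

**Proposition 9.** *Let $\xi=0$. Suppose $\bar x$ results from $r$ common, non-peripheral edits whose sites are at least $2w$ apart. Then*

$$\sqrt{\mu_y\,p_y(\bar x)}+\sqrt{(1-\mu_y)(1-p_y(\bar x))}\ge\big(1-\kappa q^2/p\big)^r.$$

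Table 2 evaluates this bound at three deletion probabilities used in [1]. The entries are calculations, not measurements, and they assume an input long enough to hold the edits.

| $p$ | LCS bound | Proposition 9, $\kappa=16$ | Proposition 9, $\kappa=4$ |
|---|---|---|---|
| 99% | 68 | 184 | 739 |
| 99.5% | 137 | 743 | 2,970 |
| 99.9% | 687 | 18,600 | 74,600 |

**Table 2:** Certified numbers of isolated edits at $\mu_y=0.9975$, rounded down.

## 6 Related work

The closest work is RS-Del [1], together with CERT-ED [2] and AdaptDel [3]. CERT-ED certifies radius $\lfloor\log_p((2+\mu_{y'}-\mu_y)/2)\rfloor$ from a runner-up score $\mu_{y'}$, which is again at most $(\ln2)/q$. AdaptDel lets the deletion rate depend on the input length. Neither certificate uses the symbols or the spacing of the edits. Lipschitz methods [10] give deterministic edit distance certificates, but require particular architectures.

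Several of our ingredients have precedents. Certification through divergences is developed in [8, 9]. Random symbol replacement appears in [11], and [12] combines random selection with noise. The difficulty of distinguishing runs of $N$ and $N+1$ equal symbols after deletion underlies early lower bounds for trace reconstruction [13]; see also [14]. Proposition 9 builds on that comparison.

In data privacy, it is known that sampling can protect records with frequent values [15, 16], and that a shuffled report can hide among similar reports [17]. Those results concern unordered data. Lemma 4 must preserve the order of all surviving symbols while hiding several interacting edits.

## 7 Conclusion

We have shown that RS-Del is robust on a much larger region than its LCS certificate describes. For common edits, the sum of the local edit counts can be replaced by their Euclidean norm, and the budget grows with the confidence. Both effects follow from one pricing rule, which is optimal up to absolute constants.

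**Broader impact and limitations.** The new certificate applies to existing RS-Del models. It helps only when the edited symbols recur at a scale well below $1/q$, which favors small alphabets, frequent tokens and high deletion rates. Symbol noise removes the assumption on the input, but may reduce accuracy. Corollary 7(c) is an asymptotic improvement: with our constants, it does not beat (1) at confidence levels reachable by ordinary Monte Carlo sampling. We have not determined the optimal budget beyond $L=(\kappa q)^{-1/2}$, and we have run no experiments.

## A Proofs for Sections 4 and 5

We repeatedly use $\ln(1+az)\le a\ln(1+z)$ for $a\ge1$ and $z\ge0$.

### A.1 Proof of Lemma 3

Write $H_s(P,Q)=\sum_u\varphi(P(u),Q(u))$, where $\varphi(P,Q)=sP+(1-s)Q-P^sQ^{1-s}$. We bound each summand and omit $u$.

If $P=0$, then $\alpha=0$ and $\varphi\le Q\le\beta$. Otherwise, $e^{-z}\ge1-z$ gives

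$$\varphi(P,Q)\le s\big(Q\ln(Q/P)-Q+P\big). \tag{7}$$

Suppose $Q\ge P$. On $[P,\infty)$, the derivative of $\varphi(P,\cdot)$ lies in $[0,1]$. Using (7) and $P\ln(1+\alpha/P)\le\alpha$,

$$\varphi(P,Q)\le\varphi(P,P+\alpha)+\beta\le s\alpha\ln(1+\alpha/P)+\beta.$$

Suppose $Q<P$. Then (7) and $\ln z\le z-1$ give $\varphi\le s(P-Q)^2/P$. With $a=\min\{\alpha,P-Q\}$, we have $(P-Q)^2-a^2\le2P\beta$. Since $a/P\le1$, we also have $a/P\le\ln(1+a/P)/\ln2$. Therefore

$$\varphi(P,Q)\le\frac{s}{\ln2}\,\alpha\ln(1+\alpha/P)+2s\beta.$$

The lemma follows because $1/\ln2<3/2$ and $2s\le1$. ∎

### A.2 Proof of Lemma 4

An *outcome* is a set of surviving positions of the original window, each labeled with its emitted symbol. Let $\mathbb P$ be the law of the outcome under $\phi$. Draw an outcome and discard its positions in $D_A$, obtaining $S$. Each possible $S$ has probability $p^{-|D_A|}\mathbb P(S)$. Inserting the emissions of $A$ at their sites produces a sequence with law $R_A$.

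**Relocation.** Divide each gap of $S$, from the left, into as many blocks of length $\kappa$ as possible. Let $B_e$ be the number of blocks in the gap of $e$. Declare failure if $B_e<J$ for some $e\in A$. Discarding survivors only enlarges gaps, so failure implies $\Gamma_e<\kappa J$ for some $e\in A$. Let $R_A''$ and $R_A'$ be the parts of $R_A$ arising from failure and success respectively. This proves the mass bound.

On success, treat each gap independently. If it has $B$ blocks and contains $j\ge1$ elements of $A$, choose $j$ of its blocks uniformly and assign those elements to them in order. Place an emitted symbol $a$ at position $i$ of its block with probability proportional to $\pi_i(a)$. The edit is common, so this is well defined and the probability is at most $\pi_i(a)$.

Let $T$ be the set of new labeled positions. The outcome $S'=S\cup T$ spells the same sequence as before relocation. Moreover,

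$$\mathbb P(S')=\mathbb P(S)\,(q/p)^J\prod_{(i,a)\in T}\pi_i(a)>0,$$

which proves the support claim.

**Density.** Let $\nu(S',T)$ be the probability of succeeding with this pair. Since $\binom Bj\ge(B/J)^j$ for $j\le\min\{B,J\}$,

$$\frac{\nu(S',T)}{\mathbb P(S')}\le p^{-|D_A|}\prod_{e\in A}\frac J{qB_e}. \tag{8}$$

Given $S'$, there are at most $(J+1)^J$ possibilities for $T$. Indeed, the $l$th element of $T$ has rank $l+n_l$ in $S'$, where $n_l$ counts the members of $S$ before the site of the $l$th element of $A$. The corresponding count for $S'$ exceeds $n_l$ by a number in $\{0,\dots,J\}$. The ranks determine $T$.

**Bounding $G$.** The function $(a,z)\mapsto a\ln(1+a/z)$ is convex and homogeneous, hence subadditive. It is also nonincreasing in $z$. Split each $\mathbb P(S')$ into $(J+1)^J$ equal shares and give one share to each possible $T$. Subadditivity over all pairs spelling the same sequence yields

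$$G(tR_A')\le\sum_{S',T}t\,\nu(S',T)\ln\Big(1+t(J+1)^J\frac{\nu(S',T)}{\mathbb P(S')}\Big).$$

On success, $\Gamma_e+1\le\kappa(B_e+1)\le2\kappa B_e$, so $1/(qB_e)\le2\kappa X_e$. Substituting (8) completes the proof. ∎

### A.3 Proof of Lemma 5

Both tail bounds are trivial for $t>w$, so assume $t\le w$. If $\Gamma_e<t$, the gap extends fewer than $t$ positions on each side of the site.

On a side with at least $w$ positions of $x$, it must then be stopped by a survivor or a cut. A survivor within range has probability at most $qt$, and a cut within range has probability at most $t/w\le qt$. Since $n\ge2w$, at least one side is of this kind. This gives the bound $2qt$.

For a non-peripheral edit, both sides are of this kind. They cannot both be stopped by cuts, as the gap would then have length $w$. By independence, each of the other three combinations has probability at most $(qt)^2$.

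Since $X_e\ge u$ exactly when $\Gamma_e<\lfloor1/(qu)\rfloor$, we obtain $\Pr[X_e\ge u]\le2/u$ in general, and $\Pr[X_e\ge u]\le3/u^2$ for non-peripheral edits. Both moment bounds follow from $\int_0^\infty\min\{1,a/u^2\}\,du=2\sqrt a$. ∎

### A.4 Proof of Theorem 6

We may assume that all edits are common. Put $\lambda_e=qd_e$ and $g_e=\ln(1+\kappa\lambda_e)$, so that $\mathcal C=q\sum_eg_e$.

**Very crowded edits.** Suppose some $\lambda_e>1/s$. Since $qw\le9/(16s)$, at least $7/(16sq)$ edits lie within distance $w$ of $e$. At least half of them lie in one closed interval of length $w$. Each edit $e'$ in that interval has $\lambda_{e'}\ge7/(32s)\ge7/16$, and so $g_{e'}\ge\ln(15/8)>0.6$. Hence $s\mathcal C>1/8$ and (5) is trivial. From now on, assume $\lambda_e\le1/s$ for all $e$.

**One window.** Fix the cuts and a window with $d=k+\bar k\ge1$ edits. Put $\lambda=qd$, and note that $d\le d_e$ for each of these edits. By (4), $|Q-P|\le\alpha+\beta$ with

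$$\alpha=(1-p^d)P_0+\sum_{A\in\mathcal A}m_AR_A',\qquad\beta=\sum_{A\in\mathcal A}m_AR_A''.$$

Let $\omega_A=(2d)^{-|A|}$. Then $\sum_A\omega_A\le e^{1/2}-1<2/3$, so convexity gives

$$G(\alpha)\le\tfrac13G\big(3(1-p^d)P_0\big)+\sum_A\omega_A\,G\Big(\frac{m_A}{\omega_A}R_A'\Big).$$

As $P_0\le p^{-d}P$, the first term is at most

$$(1-p^d)\ln\big(1+3(p^{-d}-1)\big)\le3\min\{1,\lambda\}\,d\ln(1/p).$$

For the other terms, use Lemma 4, the bound $m_A/\omega_A\le(2\lambda)^{|A|}$, and $\ln(1+\prod z_e)\le\sum\ln(1+z_e)$. The term for $A$ is at most

$$m_A\Big(|D_A|\ln(1/p)+\sum_{e\in A}\mathbb E\ln\big(1+4\kappa\lambda|A|(|A|+1)X_e\big)\Big).$$

Now $\sum_Am_A|D_A|=(1-p^{\bar k})k+qk\le2d\min\{1,\lambda\}$. Also $\ln(1/p)\le8q/7$ and $\min\{1,\lambda\}\le\ln(1+2\lambda)\le g_e$. The terms not involving $X_e$ therefore total at most $6q\sum_eg_e$, where the sum is over the window.

For a fixed edit $e$, the numbers $m_A/q$ with $A\ni e$ form a probability distribution. Under it, $|A|$ is stochastically dominated by $J_e=1+\operatorname{Bin}(d_e,q)$. Take $J_e$ independent of the cuts and survivors. Conditionally on the cuts, we have shown that

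$$G(\alpha)\le q\sum_e\Big(6g_e+\mathbb E\ln\big(1+4\kappa\lambda_eJ_e(J_e+1)X_e\big)\Big). \tag{9}$$

In the same way, the mass bound of Lemma 4 gives

$$\sum_u\beta(u)\le q\sum_e\Pr[\Gamma_e<\kappa J_e]. \tag{10}$$

**Averaging (9) over the cuts.** We have $\mathbb E[J_e(J_e+1)]\le2+4\lambda_e+\lambda_e^2\le2(1+\lambda_e)^2$. If $e$ is not peripheral, Jensen's inequality and Lemma 5 bound the expected logarithm by

$$\ln\big(1+28\kappa\lambda_e(1+\lambda_e)^2\big)\le28g_e+2\ln(1+\lambda_e)\le30g_e.$$

If $e$ is peripheral, then $\lambda_e>1$. Using $\ln(1+z)\le2\ln(1+\sqrt z)$ before Jensen's inequality gives the bound

$$2\ln\big(1+8\sqrt{\kappa\lambda_e}\,(1+\lambda_e)\big)\le18g_e.$$

Thus the expected sum of $G(\alpha)$ over all windows is at most $36\,\mathcal C$.

**Averaging (10) over the cuts.** If $\lambda_e\le1$, then $e$ is not peripheral and $\mathbb EJ_e^2\le5$. Using $\kappa q\le s^2\le s/2$ and $\kappa q\le1.2\ln(1+\kappa q)\le1.2g_e$,

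$$\Pr[\Gamma_e<\kappa J_e]\le15(\kappa q)^2\le9sg_e.$$

If $1<\lambda_e\le1/s$, then $g_e>1$ and

$$\Pr[\Gamma_e<\kappa J_e]\le2\kappa q(1+\lambda_e)\le4s\le4sg_e.$$

Thus the expected total mass of $\beta$ over all windows is at most $9s\mathcal C$.

**Conclusion.** For every choice of cuts, the output of $\phi$ is the concatenation of independent outputs on the windows. Hence $H_s(\phi(x),\phi(\tilde x))$ is at most the sum of the window divergences. Unedited windows contribute zero. Applying Lemma 3 and averaging over the cuts gives

$$H_s(\phi(x),\phi(\tilde x))\le\tfrac32s\cdot36\,\mathcal C+9s\mathcal C\le64s\mathcal C.$$

By (3), $p_y(\tilde x)\ge\rho_s(\mu_y,64s\mathcal C)$. Applying (1) from $\tilde x$ to $\bar x$ proves (6). ∎

### A.5 Proof of Corollary 7

Take $s=1/L$, which lies in $[\sqrt{\kappa q},1/2]$ and satisfies $(1-\mu_y)^s\le e^{-1}$. The function $h_s(\mu_y,\cdot)$ is convex with its minimum at $\mu_y$. So for $t\le0.55$,

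$$h_s(\mu_y,t)\ge h_s(\mu_y,0.55)\ge1-\sqrt{0.55}-e^{-1}\sqrt{0.45}>0.01.$$

If $\mathcal C\le L/6400$, it follows that $\rho_s(\mu_y,64s\mathcal C)>0.55$. Since $1-p^b\le qb$, Theorem 6 gives:

$(*)$ Every input within distance $1/(20q)$ of the output of a script of cost at most $L/6400$ is certified.

**(a)** Drop the $b$ most expensive edits. This does not increase any remaining price, so $(*)$ applies.

**(b)** Each operation makes at most two edits. Without the peripheral surcharge,

$$\sum_ed_e\le4\sum_jr_j(r_{j-1}+r_j+r_{j+1})\le12\sum_jr_j^2.$$

The peripheral sites meet at most three stretches, so the number $m$ of peripheral operations satisfies $m^2\le3\sum_jr_j^2$. If $m\le1/(20q)$, drop these operations. Otherwise $w\le23m$, and the surcharge adds at most $2mw\le138\sum_jr_j^2$. In both cases the resulting script has cost at most $150\kappa q^2\sum_jr_j^2$. For small enough $c$, $(*)$ applies.

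**(c)** Let $r=\operatorname{dist}(x,\bar x)\le n$. An optimal alignment writes $\bar x=v_1\cdots v_n$ with $\sum_i\delta_i=r$, where $\delta_i=\operatorname{dist}(x_i,v_i)$. For each $i$ in turn, repeat $\delta_i$ times: mark an unmarked position nearest to $i$.

Every mark made for $i$ ends up in the same maximal marked interval as $i$. Each such interval $I$ therefore satisfies $|I|=\sum_{i\in I}\delta_i$, and hence $\sum_{i\in I}|v_i|\le2|I|$. Unmarked positions have $v_i=x_i$.

Remove all elements of each $I$, and add their replacements at the sites in $I$, at most two per site. This script produces $\bar x$. It has at most $3r$ edits, all common, and at most three per site. Thus $d_e\le7w+3\le8w$, and

$$\mathcal C\le3qr\ln(1+9\kappa)\le15qr\ln\kappa.$$

For small enough $c$, $(*)$ applies. ∎

### A.6 Proof of Theorem 8

**(a)** Let $N=2\lceil w/\kappa\rceil$, so that $\kappa qN\le3$. Let $x$ be the concatenation of the segments $(0^{\kappa-1}a_j)^N$ for distinct nonzero symbols $a_1,\dots,a_M$. Insert $r_j$ copies of $a_j$ at the midpoint of segment $j$ to obtain $\bar x$. These edits are common and non-peripheral, with $d_e=r_j$.

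Put $u_j=\ln(1+r_j/N)$, so that $u_j\ge\frac13\ln(1+\kappa qr_j)$. The hypothesis implies that there are more than $b$ edits. Let $\tau$ be the value of $u_j$ for the $b$th most expensive edit, and set $t_j=\min\{u_j,\tau\}$. Then

$$W:=q\sum_jr_jt_j\ge64\tau+\tfrac{100}3\ln(1/\varepsilon)\ge\max\{64(1+\tau),\ 4\ln(1/\varepsilon)\}.$$

Let $K_j$ count the copies of $a_j$ in the smoothed output, and put $Y=\sum_jt_j(K_j-qN)$. The base classifier returns $y$ exactly when $Y<3W/4$.

At $x$, the $K_j$ are independent $\operatorname{Bin}(N,q)$ variables. Using $e^t-1-t\le t(e^t-1)/2$ and $N(e^{t_j}-1)\le r_j$,

$$\ln\mathbb Ee^Y\le qN\sum_j(e^{t_j}-1-t_j)\le W/2.$$

Markov's inequality gives $1-p_y(x)\le e^{-W/4}\le\varepsilon$.

At $\bar x$, the $K_j$ are independent $\operatorname{Bin}(N+r_j,q)$ variables, so $\mathbb EY=W$. Since $Nt_j\le r_j$,

$$\operatorname{Var}Y\le q\sum_j(N+r_j)t_j^2\le(1+\tau)W.$$

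Chebyshev's inequality gives $p_y(\bar x)\le16(1+\tau)/W\le1/4$.

If the $r_j$ are equal, $Y$ depends only on $\sum_jK_j$, and we may take every $a_j=1$.

**(b)** Let the base classifier return $y$ unless its input begins with $1^\ell$. At the start of $x$, or just after a surviving 1, the probability that the next survivor is a 1 is at most

$$\sum_{i\ge1}qp^{\kappa i-1}=\frac{qp^{\kappa-1}}{1-p^\kappa}\le\frac1\kappa.$$

Hence $1-p_y(x)\le\kappa^{-\ell}\le\varepsilon$. Now prepend $\lceil4\ell/q\rceil$ ones to obtain $\bar x$. The number of them that survive has mean $a\ge4\ell$ and variance at most $a$. It is smaller than $\ell$ with probability at most $a/(3a/4)^2\le4/9$. Thus $p_y(\bar x)<1/2$. ∎

### A.7 Proof of Proposition 9

The intervals $(i-w,i+w]$ around the edit sites are disjoint. By (3) and the multiplicativity of $1-H_{1/2}$, it suffices to prove $H_{1/2}\le\kappa q^2/p$ on each interval.

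Let $a$ be the edited symbol. Condition on the fate of every element whose symbol is not $a$. Also condition on the fate of every copy of $a$ that is separated from the edit by a surviving symbol other than $a$. This information has the same law before and after the edit.

Let $N$ count the remaining unedited copies of $a$. The output is now a fixed function of a count that has law $\operatorname{Bin}(N,q)$ on one input and $\operatorname{Bin}(N+1,q)$ on the other. Their likelihood ratio at $K$ is $(N+1-K)/((N+1)p)$. Under the second law, it has mean 1 and variance $q/(p(N+1))$. Since $(\sqrt z-1)^2\le(z-1)^2$, joint convexity gives

$$H_{1/2}\le\frac q{2p}\,\mathbb E\frac1{N+1}.$$

Each side of the edit contains $m=\lfloor(w-1)/\kappa\rfloor$ consecutive blocks of $\kappa$ unedited positions. Every block contains $a$. Independently, with probability at least $p^\kappa$, a block has no surviving symbol other than $a$.

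Hence $N$ stochastically dominates $\min\{N_1,m\}+\min\{N_2,m\}$, where $N_1,N_2$ are independent and $\Pr[N_l\ge j]=p^{\kappa j}$. Since $\Pr[N_1+N_2=j]=(j+1)(1-p^\kappa)^2p^{\kappa j}$ and $m+1\ge w/\kappa$,

$$\mathbb E\frac1{N+1}\le\mathbb E\frac1{N_1+N_2+1}+\frac1{m+1}=1-p^\kappa+\frac1{m+1}\le2\kappa q.$$

This proves the required bound. ∎
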